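# Safe Zeroth-Order Optimization Under Conservative Constants: A Brachistochrone Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe zeroth-order methods rely on known bounds $L$ and $M$ on the Lipschitz and smoothness constants of unknown constraints. This paper determines how many samples are lost when these bounds are conservative. We prove that, as $L$ and $M$ grow, the least number of samples with which a safe deterministic algorithm reaches a given point is asymptotically equal to a minimum travel time, for an explicit speed that depends on the constraint slack $s$. When $M$ is the decisive bound, the speed is $\sqrt{s/M}$, and the optimal routes are brachistochrones. The law does not depend on the dimension $d$, and exact gradients improve it by at most a factor $\sqrt2$. We then give a safe method that returns an $\eta$-KKT pair with $O(dM_*/\eta^2+\min\{\sqrt M/\eta^{3/2},L/\eta^2\})$ samples, where $M_*$ is the unknown true smoothness constant. A matching lower bound shows that the second term is the worst-case price of safety.

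## 1 Introduction

When a controller, a chemical process or a power network is tuned through experiments, every tested setting must respect constraints whose expressions are not available. A safe method certifies each sample before taking it, using prior bounds on how fast the constraints vary. An underestimated bound can damage the hardware, so users have good reason to overestimate. Without the safety requirement this is nearly harmless, since backtracking discovers the true constants. A safe method cannot try a long step and then retract it.

One group of safe methods certifies a ball of radius $s/L$ around a sample with slack $s$ [2, 3, 4]. A second group also uses a smoothness bound $M$. It includes the log-barrier method LB-SGD [5], the sequential QCQP method SZO-QQ of Guo, Jiang, Ferrari-Trecate and Kamgarpour [1], and its linear programming variant SZO-LP [6]. Steps proportional to the square root of the slack also appear in the interior point method of [8], and a safe primal-dual method for noisy measurements is given in [7]. For exact function values, the best bound we know is that of [1], namely $O(d^2/\eta^2)$ samples for an $\eta$-KKT pair. Its constant is quadratic in $L+M$, and remains at least linear after tuning the regularization weight.

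The work [1] explicitly distinguishes the known constants from the true ones. It compares Lipschitz and quadratic local feasible sets, and it observes numerically that a large $M$ slows the method down. These observations concern particular certificates, built from the current iterate. They leave open *which part of the slowdown is unavoidable* for an algorithm that may use all past samples in any way.

Existing lower bounds do not answer this question. Those for stationary points [9] allow arbitrary queries. The closest in spirit are the instance-dependent bounds for certified Lipschitz optimization [10, 11], from which we take the idea of hiding a perturbation between the true and the known constant. They count the samples needed to certify optimality over a known domain, where moving is free.

*Contributions:* We determine the cost of conservative constants, both on each problem and in the worst case.

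- (a) We show in Section 4 that the least number of safe samples needed to reach a point is $(1+o(1))$ times an explicit travel time. The constant is sharp, for any relative growth of $L$ and $M$.
- (b) We propose in Section 3 an algorithm in which $L$ and $M$ affect only an additive, dimension-free term of the sample complexity. Its leading term depends on the true smoothness and is linear in $d$ (Section 5).
- (c) We prove in Section 5 that the additive term is optimal. When gradients are available, our bounds give the minimax complexity up to absolute constants in high dimension.
- (d) We give in Section 6 a linear program on which SZO-QQ needs $\Omega(M)$ samples, while our method needs $O(\sqrt M)$.

*Notations:* We write $\|\cdot\|$ for the 2-norm, $e_j$ for the $j$-th basis vector and $\mathcal B_b(x)$ for the closed ball of radius $b$ around $x$. Paths are piecewise continuously differentiable, and $d\ell$ denotes arc length.

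## 2 Problem Formulation

We consider
$$\min_{x\in\mathbb R^d} c^\top x\quad\text{subject to}\quad x\in\Omega:=\{x: f_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$
where $\|c\|=1$ and the $f_i$ are unknown. As in [1], an unknown objective can be moved into the constraints through its epigraph. The *slack* of $x$ is $s(x):=\min_i(-f_i(x))$. A point or a path is strictly feasible if $s>0$ on it.

**Definition 1.** A pair $(x,\lambda)\in\Omega\times\mathbb R^m_{\ge0}$ is an $\eta$-KKT pair if $\|c+\sum_i\lambda_i\nabla f_i(x)\|\le\eta$ and $|\lambda_if_i(x)|\le\eta$ for all $i$.

**Assumption 1.** The $f_i$ are differentiable on $\mathbb R^d$. Let $L_*$ and $M_*$ be the least common Lipschitz constants of the $f_i$ and of the $\nabla f_i$, respectively. Positive bounds $L\ge L_*$ and $M\ge M_*$ are known.

**Assumption 2.** A strictly feasible point $x_0$ is known.

**Definition 2.** An *algorithm of order* $q\in\{0,1\}$ is a deterministic rule that knows $c,x_0,L,M$ and chooses samples $x_1,x_2,\dots$ from past observations. At $x_0$ and at each sample it observes all $f_i$ and, if $q=1$, all $\nabla f_i$. Any point it returns must have been sampled. It is *safe* if all its samples are feasible on every problem satisfying Assumptions 1 and 2.

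SZO-QQ is safe in this sense. Assumptions 1 and 2 stand throughout. Some results also need the following one, whose constants are not given to the algorithm.

**Assumption 3.** The gap $c^\top x_0-\inf_\Omega c^\top x$ is at most $\Delta$. Moreover, there is $\rho>0$ such that every $x\in\Omega$ admits a vector $p$ with $\|p\|\le1$ and $f_i(x)+\nabla f_i(x)^\top p\le-\rho$ for all $i$.

**Remark 1.** For compact $\Omega$, Assumption 3 is the Mangasarian–Fromovitz constraint qualification on $\Omega$. The complexity result of [1] instead assumes linear independence and strict local minimality at an accumulation point of its iterates. Neither hypothesis implies the other.

## 3 Safe Zeroth-Order Algorithm

A gradient estimate costs $d$ samples, but moving along a line only requires the slope along that line. We therefore separate the choice of a direction from the certification of the motion.

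### 3.1 Safe traversal of a segment

Let $I_0=[\frac12,\frac32]$ and $I_1=[0,1]$. For $h>0$, define
$$S_q(h):=\int_{hI_q}\min\{L,Mt\}\,dt,\qquad v_q:=S_q^{-1}.$$
We will see that $v_q(s)$ is the best sustainable progress per sample at slack $s$. Explicitly,
$$v_0(s)=\begin{cases}\sqrt{s/M},& s\le \frac{4L^2}{9M},\\[2pt] \big(6L-\sqrt{32L^2-8Ms}\big)/M,& \frac{4L^2}{9M}\le s\le\frac{2L^2}{M},\\[2pt] s/L,& s\ge\frac{2L^2}{M}.\end{cases}$$
Since $S_q(h)\le\min\{Lh,Mh^2\}$, we have
$$v_q(s)\ge r(s):=\max\{\sqrt{s/M},\,s/L\}.$$

**Algorithm 1:** $\mathrm{Walk}(x,x',n)$

*Input:* a strictly feasible sample $x$, a point $x'\neq x$, an integer $n\ge1$.

1. Set $h=\|x'-x\|/n$, $e=(x'-x)/\|x'-x\|$, $\psi_i(t)=f_i(x+te)$ and $t_j=jh$ for $j\geq 0$.
2. If $q=0$, set $t_{-1}=-\min\{h,s(x)/(2L)\}$ and sample $x+t_{-1}e$.
3. For $j=0,\dots,n-1$:
   - Let $\sigma_i$ be the secant slope of $\psi_i$ over $[t_{j-1},t_j]$ if $q=0$, and $\psi_i'(t_j)$ if $q=1$.
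   - Compute $B_i=\psi_i(t_j)+\int_{hI_q}\min\{L,\sigma_i+Mt\}\,dt$ for all $i$.
   - If some $B_i\ge0$, abort. Otherwise, sample $x+t_{j+1}e$.

**Proposition 1.** *Walk takes at most $n+1$ samples, all strictly feasible. It reaches $x'$ if $s\ge\bar s$ on the segment $[x,x']$ and*
$$\min\{S_q(h)+L_*h,\ Lh,\ 2Mh^2\}<\bar s.$$

The proof is in Appendix A.

### 3.2 The proposed algorithm

The method, which we call SZO-W, maintains a point $x$, a margin $\epsilon\le s(x)$ and a step length $\tau$.

**Algorithm 2:** Safe Zeroth-Order optimization by Walking (SZO-W)

*Input:* $\eta\in(0,1]$. Set $x=x_0$, $\epsilon=s(x_0)$, $\tau=1$, and repeat:

1. With $\nu=\min\{\frac{\epsilon}{2L},\frac{2\epsilon}{\sqrt dM}\}$, compute $g_i=\sum_j\frac{f_i(x+\nu e_j)-f_i(x)}{\nu}e_j$. If $q=1$, use $g_i=\nabla f_i(x)$ instead.
2. Solve
$$\min_{\lambda\ge0}\ \Big\|c+\sum_i\lambda_ig_i\Big\|+\sum_i\lambda_i(\epsilon-f_i(x)).\tag{SP1}$$
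If the optimal value is at most $\eta$, return $(x,\lambda)$.
3. Find $p$ such that
$$\|p\|\le1,\qquad c^\top p\le-\eta/2,\qquad f_i(x)+g_i^\top p\le-3\epsilon\ \ \forall i.\tag{SP2}$$
If there is none, halve $\epsilon$ and go to Line 1.
4. Run $\mathrm{Walk}(x,x+\tau p,\lceil2\tau/r(\epsilon)\rceil)$. If it reaches $x+\tau p$ and $s(x+\tau p)\ge\epsilon$, set $x\gets x+\tau p$. Otherwise, halve $\tau$.

**Choosing a direction** (Lines 1–3). Both subproblems are convex. Problem (SP2) is a feasible-direction problem in the style of Topkis and Veinott [12]. A tightening constant that is halved upon failure is also used in SZO-LP [6].

**Moving** (Line 4). The walk makes backtracking safe, because a step that is too long is aborted before any violation. As a result, $\tau$ adapts to $M_*$, and one gradient estimate serves for the whole step.

## 4 Properties of safe sample sequences

Let $y\ne x_0$ be joined to $x_0$ by a strictly feasible path. Let $N_q(y)$ be the least $n$ such that some safe algorithm of order $q$ has $x_n=y$ on the given problem. This algorithm may be tailored to the problem, but it must be safe on all the others. Thus, $N_q(y)$ is a benchmark for every safe method. We compare it with the travel time
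$$T_q(y):=\inf_\gamma\int_\gamma\frac{d\ell}{v_q(s)},$$
where $\gamma$ ranges over the strictly feasible paths from $x_0$ to $y$.

### 4.1 A speed limit

**Lemma 1.** *If $L\ge2L_*$ and $M\ge2M_*$, the samples of any safe algorithm satisfy*
$$\min_{j<n}\|x_n-x_j\|\le4\,r(s(x_n))\quad\text{for all } n\ge1.$$

**Proposition 2.** *If $L\ge8L_*$ and $M\ge16M_*$, then $N_q(y)\ge T_q(y)/12$.*

Both statements are proved in Appendix B. They need neither compactness nor a constraint qualification.

### 4.2 The brachistochrone law

The constant in Proposition 2 can be replaced asymptotically by 1, and the bound is then attained.

**Theorem 1.** *Fix a problem that has compact $\Omega$ and satisfies Assumption 3. For $q\in\{0,1\}$,*
$$\frac{N_q(y)}{T_q(y)}\longrightarrow1\qquad\text{as }\min\{L,M\}\to\infty .$$
*In particular, if $L^2\ge\frac94M\max_\Omega s$, then*
$$N_0(y)\sim\sqrt M\,\inf_\gamma\int_\gamma\frac{d\ell}{\sqrt s},\qquad N_1(y)\sim \frac{N_0(y)}{\sqrt2}.$$

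The proof is in Appendix D and relies on two preliminary results from Appendix C. The upper bound follows by walking along a nearly optimal polygon. For the lower bound, we label the points of $\Omega$ by a smoothed travel time from $x_0$. If the labels of the samples grow by more than one per sample on average, we construct a spline that vanishes at all labels up to some moment and is large at the next one. Adding it to a constraint changes no past observation and makes the next sample infeasible.

**Remark 2.** The integral $\int d\ell/\sqrt s$ is the travel time of a bead of zero energy in the potential $-s/2$. Minimizing it is Johann Bernoulli's brachistochrone problem. In the opposite regime, the functional is $L\int d\ell/s$, an analogue of the quasihyperbolic distance [14]. Theorem 1 covers the whole transition between the two.

**Remark 3.** We always have $T_1\le T_0\le\sqrt2\,T_1$. Indeed, $S_1\le S_0$. Moreover, $k(t)=\min\{L,Mt\}$ has $k(t)/t$ non-increasing, so
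$$S_1(\sqrt2h)-S_0(h)=\int_0^{h/2}k-\int_{\sqrt2h}^{3h/2}k\ \ge\ \frac{k(h)}h\Big(\frac{h^2}8-\frac{h^2}8\Big)=0 .$$
Hence, $d$ additional numbers per constraint and sample speed up safe motion by at most $\sqrt2$, asymptotically.

## 5 Complexity analysis

We now turn to optimization, where the route is not known in advance.

**Theorem 2.** *SZO-W is safe. Let Assumption 3 hold and let $0<\eta\le\min\{1,32s(x_0)/\rho\}$. Define*
$$\underline\epsilon=\frac{\rho\eta}{32},\qquad\kappa=\max\Big\{1,\frac{M_*}{\underline\epsilon}\Big\},\qquad K=1+\frac{2\kappa\Delta}{\eta}+\log_2\frac{\kappa\,s(x_0)}{\underline\epsilon}.$$
*Then SZO-W returns an $\eta$-KKT pair within $K$ iterations and*
$$(d+2)K+\frac{4(\Delta/\eta+1)}{r(\underline\epsilon)}$$
*samples. For $q=1$, the factor $d+2$ can be replaced by $2$.*

The proof is in Appendix E. For $M_*\ge\rho\eta$ and $\Delta\ge\eta$, and apart from the logarithmic term of $K$, the number of samples is
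$$O\bigg(\frac{d\,M_*\Delta}{\rho\eta^2}+\frac\Delta\eta\min\Big\{\sqrt{\frac M{\rho\eta}},\ \frac L{\rho\eta}\Big\}\bigg).\tag{2}$$

The second term is the time needed to travel a distance $\Delta/\eta$ at slack $\rho\eta$. In view of Theorem 1, one might hope to reduce it by travelling deep inside $\Omega$, where motion is fast. The next result rules this out.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\rho>0$, $\Delta\ge2$, $0<\eta\le1/C$ and $H\ge C\rho$, and let*
$$L\ge C\sqrt{\rho H\Delta},\qquad M\ge2H,\qquad d\ge CH\Delta/(\rho\eta^3).$$
*For every safe algorithm of order 0 or 1, there is a problem with $m=2$, $M_*\le H$ and $s(x_0)=\rho$, satisfying Assumptions 1–3, on which the algorithm needs at least*
$$\frac1C\bigg(\frac{H\Delta}{\rho\eta^2}+\frac\Delta\eta\min\Big\{\sqrt{\frac M{\rho\eta}},\ \frac L{\rho\eta}\Big\}\bigg)$$
*samples to reach the primal of an $\eta$-KKT pair.*

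The proof is in Appendix F. It builds on the chain functions and the resisting oracle of [9]. The new element is that each link of the chain is visible only near the boundary of $\Omega$, where Lemma 1 forces slow motion.

**Discussion:** For $q=1$, Theorems 2 and 3 match in all parameters over the range of Theorem 3. For $q=0$, they match in the second term of (2). The required dimension does not depend on $L$ or $M$, so this term is not an artifact of a large $d$. We do not prove that the factor $d$ in the first term is necessary.

If infeasible samples were allowed, each walk could be replaced by one sample at its endpoint, and only the first term of (2) would remain. The second term is therefore the price of safety. It is dominated by the first whenever $M\le d^2M_*^2/(\rho\eta)$ or $L\le dM_*$. At high accuracy, even a large overestimate of $M$ thus leaves the order of the bound unchanged. By comparison, the bound of [1] grows like $d^2(L+M)^2/\eta^2$ for fixed algorithm parameters.

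## 6 Examples

### 6.1 Crossing a ball

Let $f_1(x)=\|x\|^2-1$ on $\mathcal B_2(0)$, extended to a function that satisfies Assumption 1 and is positive outside this ball. Take $x_0=-Re_1$ and $y=Re_1$ with $0<R<1$. Projecting a path onto the first axis does not lengthen it and does not decrease its slack, so the straight path is optimal. Theorem 1 gives
$$N_0(y)\sim\begin{cases}2\sqrt M\arcsin R,& M\le\frac49L^2,\\[2pt] L\log\frac{1+R}{1-R},& M\ge 2L^2/(1-R^2).\end{cases}$$
In the first regime, the coefficient of $\sqrt M$ stays below $\pi$ however close the endpoints are to the boundary. For other endpoints, the optimal routes in this regime are the hypocycloids of the fastest tunnels through the Earth [16].

### 6.2 Comparison with SZO-QQ

Consider the linear program in $\mathbb R^2$ given by
$$c=\tfrac1{\sqrt2}(-1,1),\qquad f_1(x)=-x^{(2)},\qquad f_2(x)=x^{(1)}-1,\qquad x_0=(0,\tfrac18).$$

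**Proposition 3.** *For $M\ge32$, $\eta\le1/5$ and any regularization weight, SZO-QQ needs at least $M/4$ iterations to reach the primal of an $\eta$-KKT pair of this problem.*

The proof is in Appendix G. Assumption 3 holds here with $\rho=1/\sqrt2$, so for fixed $\eta$ SZO-W needs $O(\sqrt M)$ samples. The gap between the two methods is therefore not only a matter of analysis.

## 7 Conclusions

Under conservative constants, the number of samples needed for safe motion is a travel time, and a secant rule attains it. For optimization, this time adds to the cost of finding directions, and the resulting additive term is optimal. Our results concern deterministic algorithms and exact observations. Sharp constants for randomized algorithms and for noisy samples remain open.

# Appendix

## A Proof of Proposition 1

Let $q=0$. The sample of Line 2 has slack at least $s(x)/2$. The slope $\sigma_i$ is the mean of $\psi_i'$ over an interval that ends at $t_j$ and has length at most $h$. Hence,
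$$|\psi_i'(t_j+t)-\sigma_i|\le M(t+h/2)\quad\text{for }t\ge0 .\tag{3}$$
Integrating over $[0,h]$ and using $\psi_i'\le L$ gives $\psi_i(t_{j+1})\le B_i$. All samples are thus strictly feasible.

Since $|\sigma_i|\le L_*$, we have $B_i\le\psi_i(t_j)+\min\{S_0(h)+L_*h,\ Lh\}$. By (3), we also have
$$B_i\le\psi_i(t_j)+\sigma_ih+Mh^2\le\psi_i(t_{j+1})+2Mh^2 .$$
Under the stated condition, $B_i<0$ at every step. For $q=1$, the argument is the same with $Mt$ on the right of (3). ∎

## B Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Suppose $D:=\min_{j<n}\|x_n-x_j\|>0$. Let $A=\min\{LD/4,\,MD^2/16\}$ and
$$P(x)=A\big(\max\{0,\,1-\|x-x_n\|^2/D^2\}\big)^2 .$$
Then $\|\nabla P\|\le2A/D\le L/2$, and $\nabla P$ is Lipschitz with constant $8A/D^2\le M/2$. Both $P$ and $\nabla P$ vanish at $x_0,\dots,x_{n-1}$. Adding $P$ to all constraints therefore gives a problem that satisfies Assumptions 1 and 2, and on which the algorithm still samples $x_n$. Safety yields $A\le s(x_n)$, that is, $D\le4r(s(x_n))$. ∎

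We call a nearest earlier sample the *parent* of $x_n$. Linking each sample to its parent gives a tree rooted at $x_0$.

**Proof of Proposition 2.** By Lemma 1, a sample with zero slack coincides with its parent. By induction, all samples are strictly feasible. Let $x$ be a sample with slack $\bar s$ and parent $x'$, and let $D=\|x-x'\|\le4r(\bar s)$.

If $r(\bar s)=\bar s/L$, the slack on $[x',x]$ is at least $\bar s-L_*D\ge\bar s/2$. The travel time of the segment is then at most $2LD/\bar s\le8$. Otherwise, $D^2\le16\bar s/M$, and for $t\in[0,1]$,
$$f_i((1-t)x'+tx)\le(1-t)f_i(x')+tf_i(x)+\tfrac12M_*t(1-t)D^2\le-t\bar s/2 .$$
The travel time is then at most $D\int_0^1\sqrt{2M/(t\bar s)}\,dt\le8\sqrt2<12$. The tree joins $x_0$ to $x_n$ by at most $n$ such segments. ∎

## C Preliminary results towards the proof of Theorem 1

The first result is one-dimensional. Splines that vanish at all samples are the classical extremal functions of optimal recovery [15]. Here they are used to extrapolate from an arbitrary sequence of points.

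**Lemma 2.** *Let $q\in\{0,1\}$, and let $t_0=0,t_1,\dots,t_N$ be real numbers with $t_N>N+\frac12$. There is $n\in\{1,\dots,N\}$ with the following property. For every $\ell>0$, with $A_\ell:=\int_{I_q}\min\{\ell,t\}\,dt$, there is $\varphi\in C^1(\mathbb R)$ such that:*

1. *$\varphi'$ is 1-Lipschitz, $|\varphi'|\le\ell$, and $|\varphi|,|\varphi'|\le5A_\ell$;*
2. *for all $j<n$, $\varphi(t_j)=0$ and, if $q=1$, $\varphi'(t_j)=0$;*
3. *$\varphi(t_n)\ge A_\ell$.*

**Proof for $q=1$.** Some $t_n$ exceeds $\tau:=\max_{j<n}t_j$ by more than 1. Let $\varphi=0$ on $(-\infty,\tau]$ and $\varphi'(\tau+t)=\min\{\ell,t\}$ for $t\in[0,1]$. After that, let $\varphi'$ decrease to zero at unit rate and stay there. Since $A_\ell\ge\frac12\min\{\ell,1\}$, all claims hold.

**Proof for $q=0$.** We process the points in order. We maintain their running maximum $\tau$, a number $a\in[0,\frac12]$, and a $C^1$ function $\varphi$ on $(-\infty,\tau]$. This function vanishes at all processed points, has a 1-Lipschitz derivative, and satisfies
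$$\varphi'(\tau)=a,\qquad|\varphi'|\le\tfrac12,\qquad|\varphi|\le\tfrac34 .$$
Initially, $\tau=a=0$ and $\varphi=0$. Write the next point as $\tau+h$.

*Case 1: $a+h\le1$.* Update $\tau$, and reset $\varphi=0$ and $a=0$. The quantity $\tau-a$ increases by $a+\max\{h,0\}\le1$.

*Case 2: $1<a+h\le\frac32$.* Let $a'=a+h-1\in(0,\frac12]$. We extend $\varphi$ so that it vanishes at $\tau+h$ with slope $a'$.

- If $a'\le a$, multiply $\varphi$ by $-a'/a$ and let $\varphi'$ grow linearly from $-a'$ to $a'$ on $[\tau,\tau+h]$. The rate is at most 1, because $h-2a'=1-a-a'\ge0$.
- If $a'>a$, multiply $\varphi$ by $-1$ and consider two profiles for $\varphi'$ on $[\tau,\tau+h]$, where $h=1+a'-a$. The first grows linearly from $-a$ to $a'$ and has positive integral. The second falls from $-a$ to $-a'$ at unit rate and then grows linearly to $a'$ in unit time, so it has negative integral. Both are 1-Lipschitz and bounded by $\frac12$. Use the convex combination with zero integral.

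The bound $|\varphi|\le\frac34$ is preserved since $h\le\frac32$. Replacing $(\tau,a)$ by $(\tau+h,a')$ increases $\tau-a$ by exactly 1.

If only these two cases occurred, we would have $t_N\le\tau\le N+\frac12$. Hence, there is a first point $t_n=\tau+h$ with $a+h>\frac32$.

For $\ell\ge\frac12$, extend $\varphi$ by $\varphi'(\tau+t)=\min\{\ell,a+t\}$ for $t\in[0,\frac32-a]$. After that, let $\varphi'$ decrease to zero at unit rate and stay there. Then
$$\varphi(t_n)\ge\int_a^{3/2}\min\{\ell,t\}\,dt\ge A_\ell\ge\tfrac12,\qquad|\varphi|\le\tfrac94,\qquad|\varphi'|\le\min\{\ell,\tfrac32\}.$$
For $\ell<\frac12$, we have $A_\ell=\ell$, and we multiply the function obtained for $\ell=\frac12$ by $2\ell$. ∎

The second result provides the smooth labels. Let $w:(0,\infty)\to(0,\infty)$ be continuous and non-decreasing, with $w(\theta s)\ge\theta w(s)$ for $\theta\in(0,1]$. Let $T_w$ be the infimum of $\int_\gamma d\ell/w(s)$ over the strictly feasible paths from $x_0$ to $y$.

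**Lemma 3.** *Under the hypotheses of Theorem 1, for every $\delta>0$ there are $\delta',b>0$ and a smooth, compactly supported function $u$ such that $u(y)-u(x_0)\ge T_w-\delta$ and*
$$\|\nabla u(x')\|\le\frac1{w(s(x)+\delta')}\qquad\text{for all }x\in\Omega,\ x'\in\mathcal B_b(x).\tag{4}$$

**Proof.** Assumption 3, compactness and a partition of unity give a smooth, compactly supported field $p$ with $\|p\|\le1$ and $f_i+\nabla f_i^\top p\le-\rho/2$ on a neighborhood $V$ of $\Omega$. For small $t>0$, set $\Psi(x)=x+tp(x)$ and $\delta'=t\rho/12$. On $V$,
$$s(\Psi(x))\ge(1-t)s(x)+\tfrac12t\rho-\tfrac12M_*t^2\ge(1-t)(s(x)+3\delta').\tag{5}$$
Let $V'\subset V$ be an open neighborhood of $\Omega$ on which $s>-\delta'$. For $x\in V'$, let $D(x)$ be the infimum of $\int d\ell/w(s+3\delta')$ over the paths from $x_0$ to $x$ in $V'$. Set $u_0=\min\{D,T_w\}$. This function is locally Lipschitz, $u_0(x_0)=0$, and $\|\nabla u_0\|\le1/w(s+3\delta')$ almost everywhere.

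By (5), $\Psi$ maps any path in $V'$ to a strictly feasible path. It multiplies lengths by at most $1+O(t)$, and $w(s\circ\Psi)\ge(1-t)w(s+3\delta')$. The segments $[x_0,\Psi(x_0)]$ and $[\Psi(y),y]$ have travel time $O(t)$. Therefore, $T_w\le(1+O(t))D(y)+O(t)$. We fix $t$ so that $u_0(y)\ge T_w-\delta/2$.

Choose $b$ with $L_*b\le\delta'$ and $\Omega+\mathcal B_{4b}(0)\subset V'$. Mollify $u_0$ with a radius that is at most $b$ and small enough to change $u_0(y)-u_0(x_0)$ by at most $\delta/2$. Multiply the result by a smooth cutoff that equals 1 near $\Omega+\mathcal B_b(0)$ and is supported in $\Omega+\mathcal B_{2b}(0)$. Since $s\ge s(x)-2\delta'$ on $\mathcal B_{2b}(x)$, (4) holds. ∎

## D Proof of Theorem 1

We drop the index $q$. The ratio $S(h)/h$ is non-decreasing, so $v(s)\le v(\theta s)\le\theta v(s)$ for $\theta\ge1$. Let $\bar h=v(1)$. Then $\bar h\to0$, and $1/\bar h\le\sqrt M$ because $S(h)\le Mh^2$.

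By the Arzelà–Ascoli theorem, every sequence of pairs $(L,M)$ tending to infinity has a subsequence along which $v/\bar h$ converges, uniformly on compact subsets of $(0,\infty)$, to a function $w$ as in Lemma 3. Since $0<T_w<\infty$, it suffices to show that $\bar hN(y)$ and $\bar hT(y)$ both tend to $T_w$ along such a subsequence. Fix $\delta,\theta\in(0,1)$.

**Upper bounds.** Choose a strictly feasible polygon from $x_0$ to $y$ whose segments, of lengths $\ell_j$ and minimal slacks $s_j$, satisfy $\sum_j\ell_j/w(s_j)\le T_w+\delta$. This gives $\limsup\bar hT(y)\le T_w+\delta$.

Run Walk on the consecutive segments with $n_j=\lceil\ell_j/(\theta v(s_j))\rceil$, and stop if a walk aborts. This algorithm is safe on every problem. On the given one, its steps satisfy $S(h)\le\theta s_j$ and $L_*h\to0$. By Proposition 1, it reaches $y$ for large $L$ and $M$. Hence, $\limsup\bar hN(y)\le(T_w+\delta)/\theta$.

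**Lower bound on $T$.** Take $u,\delta',b$ from Lemma 3. Uniformly on the strictly feasible set,
$$\|\nabla u\|\le(1+o(1))\frac{\bar h}{v(s+\delta')}\le(1+o(1))\frac{\bar h}{v(s)} .$$
Integrating along any path gives $\liminf\bar hT(y)\ge T_w-\delta$.

**Lower bound on $N$.** Define $g=\theta(u-u(x_0))/\bar h$. Suppose that a safe algorithm has $x_N=y$ with $g(y)>N+\frac12$. Apply Lemma 2 to $t_j=g(x_j)$, and let $n$ be the resulting index. Set
$$h=v(s(x_n)+\delta'),\qquad\ell=\frac L{Mh},$$
and let $\varphi$ be the corresponding function. A change of variables gives
$$Mh^2A_\ell=S(h)=s(x_n)+\delta'.$$
Let $\zeta:\mathbb R^d\to[0,1]$ be a translate of a fixed smooth bump, supported in $\mathcal B_b(x_n)$ and with $\zeta(x_n)=1$. Define
$$P(x)=Mh^2\,\varphi(g(x))\,\zeta(x).$$

In the following estimates, the constants depend on the problem, $u$, $b$ and $\delta'$, but not on $L$, $M$ or the algorithm.

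- By (4) and the convergence of $v/\bar h$, we have $\|\nabla g\|\le\sqrt\theta/h$ on $\mathcal B_b(x_n)$ for large $L$ and $M$.
- The first and second derivatives of $g$ are $O(1/\bar h)=O(\sqrt M)$.
- Both $Mh^2|\varphi|$ and $Mh^2|\varphi'|$ are at most $5(s(x_n)+\delta')=O(1)$.

Since $\nabla P=Mh^2\big(\varphi'(g)\zeta\nabla g+\varphi(g)\nabla\zeta\big)$, the product rule gives
$$\|\nabla P\|\le Mh^2\ell\,\frac{\sqrt\theta}h+O(1)=\sqrt\theta L+O(1),$$
$$\operatorname{Lip}(\nabla P)\le Mh^2\frac\theta{h^2}+O(\sqrt M)=\theta M+O(\sqrt M).$$
For large $L$ and $M$, the constraints $f_i+P$ therefore satisfy Assumption 1. They produce the same observations at $x_0,\dots,x_{n-1}$, so the algorithm samples $x_n$ on the perturbed problem. However, $P(x_n)\ge s(x_n)+\delta'$, so this sample is infeasible.

This contradiction shows that $N(y)\ge g(y)-\frac12$, and hence $\liminf\bar hN(y)\ge\theta(T_w-\delta)$. Letting $\delta\to0$ and $\theta\to1$ proves the limit. The special case follows from $v_0(s)=\sqrt{s/M}$ and $v_1(s)=\sqrt{2s/M}$ for $s\le4L^2/(9M)$. ∎

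## E Proof of Theorem 2

**Safety and output.** The inequality $s(x)\ge\epsilon$ holds throughout. The samples of Line 1 have slack at least $\epsilon/2$, and Proposition 1 covers the others. Each coordinate of $g_i$ has error at most $M\nu/2$, so $\|g_i-\nabla f_i(x)\|\le\epsilon$ (see also [13]). The objective of (SP1) is thus at least
$$\Big\|c+\sum_i\lambda_i\nabla f_i(x)\Big\|+\sum_i|\lambda_if_i(x)|,$$
and any returned pair is $\eta$-KKT.

**The margin stays above $\underline\epsilon$.** By convex duality, the optimal value of (SP1) equals
$$\max\{-c^\top\tilde p:\ \|\tilde p\|\le1,\ f_i(x)+g_i^\top\tilde p\le\epsilon\ \ \forall i\}.$$
Suppose it exceeds $\eta$, and let $\tilde p$ be a maximizer. Let $\hat p$ be the vector of Assumption 3, so that $f_i(x)+g_i^\top\hat p\le\epsilon-\rho$. Then $p=(1-\frac\eta4)\tilde p+\frac\eta4\hat p$ satisfies
$$\|p\|\le1,\qquad c^\top p\le-\eta/2,\qquad f_i(x)+g_i^\top p\le\epsilon-\rho\eta/4 .$$
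Hence, (SP2) is feasible whenever $\epsilon\le\rho\eta/16$. It follows that $\epsilon\ge\underline\epsilon$ at all times.

**The step length stays above $1/\kappa$.** Suppose $M_*\tau\le2\epsilon$. For $t\in[0,\tau]$,
$$f_i(x+tp)\le(1-t)f_i(x)+t\big(f_i(x)+\nabla f_i(x)^\top p\big)+\tfrac12M_*t^2\le-(1-t)\epsilon-2t\epsilon+t\epsilon=-\epsilon .$$
The walk has steps $h\le r(\epsilon)/2$, so $\min\{Lh,2Mh^2\}\le\epsilon/2$. By Proposition 1, Line 4 succeeds. Thus, $\tau$ is halved only if $M_*\tau>2\epsilon$, and $\tau\ge1/\kappa$ at all times.

**Counting.** A successful move decreases the objective by at least $\tau\eta/2$. The values of $\tau$ over successful moves therefore sum to at most $2\Delta/\eta$, and there are at most $2\kappa\Delta/\eta$ such moves. There are at most $\log_2\kappa$ failed moves, whose values of $\tau$ sum to at most 2. The margin is halved at most $\log_2(s(x_0)/\underline\epsilon)$ times. Together with the last iteration, this gives at most $K$ iterations. Each one uses $d$ samples in Line 1 (none if $q=1$) and at most $2+2\tau/r(\underline\epsilon)$ in Line 4. Summing gives the claim. ∎

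## F Proof of Theorem 3

All implicit constants in this appendix are absolute, and $C$ is chosen last. After a rotation and a translation, we may assume $c=x_0=e_d$.

**Step 1: a chain with plateaus.** Let $Z=[-1,1]$ and $O=[5,\infty)$. Define $W$ and $\Phi$ by
$$W(0)=0,\quad W'(t)=-\min\{1,\operatorname{dist}(t,Z\cup O)\},$$
$$\Phi(-2)=0,\quad\Phi'(t)=\max\{0,1-\operatorname{dist}(t,Z)\}.$$
Then $W\ge-3$. Moreover, $\Phi$ increases from 0 on $(-\infty,-2]$ to 3 on $[2,\infty)$. For $z\in\mathbb R^J$, let
$$G(z)=\sum_{j=1}^JW(z_j)-\sum_{j=1}^{J-1}\Phi(z_j)\,\Phi(z_{j+1}-3).$$
We have $G\ge-12J$ and $|\partial_jG|\le7$. The gradient $\nabla G$ is $O(1)$-Lipschitz, because $\partial_jG$ involves only three coordinates. On each set $Q_k=O^k\times Z^{J-k}$, $0\le k\le J$, the gradient vanishes and $G$ equals a constant $G_k\le0$. These sets are at mutual distance at least 4. We claim that
$$\|\nabla G(z)\|\le\tfrac14\quad\Longrightarrow\quad\operatorname{dist}(z,Q_k)\le\tfrac14\ \text{ for some }k.\tag{6}$$
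Indeed, all terms of $\partial_jG$ are non-positive, so $\operatorname{dist}(z_j,Z\cup O)\le|\partial_jG(z)|$. If $z_j$ were within $\frac14$ of $Z$ and $z_{j+1}$ within $\frac14$ of $O$, we would have $|\partial_jG|\ge\Phi'(z_j)\Phi(z_{j+1}-3)>1$. The coordinates near $O$ thus precede those near $Z$, which proves (6).

**Step 2: the problem.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. For $b>0$ and $w\in\mathbb R$, define
$$E(z,w)=G(z)-\beta\sum_{k=0}^{J-1}\Phi(z_{k+1})\,\chi\big(\operatorname{dist}(z,Q_k)^2\big)\,\chi(w-bG_k).$$
The $k$-th summand and its gradient vanish outside the *gate*
$$\Gamma_k=\{(z,w):\operatorname{dist}(z,Q_k)<1,\ w-bG_k<1\}.$$
The summands have disjoint supports. Their gradients are $O(1)$ and $O(1)$-Lipschitz, since the squared distance to a convex set has a 2-Lipschitz gradient. Fix an absolute $\beta\in(0,\frac13]$ such that $\|\nabla(E-G)\|\le\frac18$. Set
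$$a=\frac{16\eta}\beta,\qquad b=\frac{C_1\rho a}H,\qquad J=\Big\lfloor\frac\Delta{26ab}\Big\rfloor,$$
where $C_1$ is a large absolute constant. For large $C$, we have $b\le a$, and $a$ is as small as needed below. In particular, $J\ge1$, $J=\Theta(H\Delta/(\rho\eta^2))$ and $Jb=\Theta(\Delta/\eta)$.

Write $x=(\xi,\omega)\in\mathbb R^{d-1}\times\mathbb R$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_J$, put $z=U^\top\xi/b$ and $w=\omega/a$. Define
$$F(x)=ab\,E(z,w)-\omega,\qquad f_1=2\rho F,\qquad f_2\equiv-\rho .$$
For every $U$, this problem has the required properties.

- The gradient of $f_1$ is $O(\rho a/b)$-Lipschitz, so $M_*\le H$ for large $C_1$.
- We have $\partial_\omega F\in[-2,-\frac12]$, so $p=e_d$ satisfies the inequalities of Assumption 3.
- We have $L_*=O(\rho(1+a\sqrt J))=O(\sqrt{\rho H\Delta})$, so $L_*\le L/2$.
- We have $F(x_0)=-1$, so $s(x_0)=\rho$.
- On $\Omega$, we have $\omega\ge abE\ge-13abJ\ge-\Delta/2$, so the gap is at most $\Delta$.

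In particular, Lemma 1 applies. If $\operatorname{dist}(z,Q_k)\le2$, then $|E-G_k|=O(1)$. Since $b$ is small, this gives
$$|F/a+w-bG_k|=b\,|E-G_k|\le\tfrac14 .\tag{7}$$

**Step 3: every $\eta$-KKT pair has $z_J\ge4$.** Let $\lambda'=2\rho\lambda_1$. The last coordinate of the stationarity condition gives $\lambda'\ge(1-\eta)/2\ge\frac14$. The other coordinates and complementarity then give $\|\nabla_zE\|\le\beta/4$ and $|F|/a\le\beta/4$.

Thus, $\|\nabla G\|\le\frac14$, and (6) provides $k$ with $\operatorname{dist}(z,Q_k)\le\frac14$. By (7), $w-bG_k<\frac12$. If $k<J$, both cutoffs of the $k$-th summand equal 1 near $(z,w)$. Then $\partial_{z_{k+1}}E\le-\beta\Phi'(z_{k+1})\le-3\beta/4$, which is a contradiction. Hence, $k=J$.

**Step 4: the resisting oracle.** Let
$$R=4r(6\rho a),\qquad N^*=J\max\{1,b/R\},\qquad\Pi=\lceil J/a\rceil+2 .$$
The hypothesis on $d$ ensures $d-1\ge J+\Pi$. Call $x_0$ a *landmark*, and call a later sample a landmark if its distance to all earlier landmarks is at least $b$.

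The oracle holds $u_1,\dots,u_k$, with $k=0$ initially. At each sample, it updates the landmarks and evaluates $z$ with $z_j=0$ for $j>k$. If $k<J$ and $(z,w)\in\Gamma_k$, it chooses a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to the $\xi$-parts of all current landmarks, and it increases $k$. It then answers with $z_j=0$ for $j>k$. The game ends when the algorithm stops, when there are $\Pi$ landmarks, or after $\lceil N^*\rceil$ samples. The remaining columns of $U$ are then chosen by the same orthogonality rule.

We check that the answers agree with the final problem. Every sample is at distance less than $b$ from some landmark present at its time. Hence, $|z_j|<1$ for each $u_j$ chosen at that time or later. On the set where $|z_j|<1$ for all $j>k$, the following hold:

- neither $G$ nor membership in $\Gamma_k$ depends on these $z_j$;
- the summands of index less than $k$ do not depend on them;
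- the summands of index greater than $k$ vanish.

Finally, if a sample is answered with index $k<J$, it lies outside $\Gamma_k$. Either it failed the test, or $k$ has just been increased and $|z_k|<1$. The values and gradients are therefore correct. Likewise, the sample that triggered the choice of $u_{k+1}$ lies in $\Gamma_k$ for the final $U$.

**Step 5: counting.** Let $N$ be the index of the first sample on the final problem that is the primal of an $\eta$-KKT pair. We may assume that $N$ is finite, and we show $N\ge N^*$.

Suppose first that $x_N$ was sampled during the game. By Step 3, $u_J$ was chosen earlier, so each of $\Gamma_0,\dots,\Gamma_{J-1}$ contains an earlier sample. The open ball of radius $b$ around the sample in $\Gamma_k$ lies in
$$\Gamma_k^+=\{x:\operatorname{dist}(z,Q_k)<2,\ w-bG_k<2\}.$$
These sets are pairwise disjoint and do not contain $x_0$. By (7), the slack in them is at most $6\rho a$. By Lemma 1, every sample in $\Gamma_k^+$ is therefore within distance $R$ of its parent. Following parents until they leave the ball, we find at least $\max\{1,b/R\}$ samples in $\Gamma_k^+$. Hence, $N\ge N^*$.

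Otherwise, the game ended before $x_N$. If it ended after $\lceil N^*\rceil$ samples, we are done. If it ended with $\Pi$ landmarks, then $N\ge\Pi-1\ge J$. Moreover, the open balls of radius $b/2$ around the landmarks are disjoint, and each contains a length of at least $b/2$ of the tree of samples. Since $s\le\rho$ everywhere, every edge has length at most $4r(\rho)\le R/(6a)$. Thus, $NR/(6a)\ge\Pi b/2$, which gives $N\ge Jb/R$.

Since $R=O(r(\rho\eta))$, we conclude that
$$N\ge\frac12\Big(J+\frac{Jb}R\Big)=\Omega\Big(\frac{H\Delta}{\rho\eta^2}+\frac\Delta{\eta\,r(\rho\eta)}\Big).\qquad∎$$

## G Proof of Proposition 3

The primal of an $\eta$-KKT pair has $x^{(1)}>\frac12$, because $\lambda_2\ge1/\sqrt2-\eta$ and $\lambda_2(1-x^{(1)})\le\eta$.

Finite differences are exact on this problem. For some $\mu>0$, the step $p$ of SZO-QQ therefore minimizes $p^{(2)}-p^{(1)}+\mu\|p\|^2$ subject to $f_i(x)+\nabla f_i^\top p+2M\|p\|^2\le0$ for $i=1,2$. Suppose $x^{(1)}\le\frac12$ and $x^{(2)}\le\frac18$. The first constraint reads
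$$2M\|p\|^2\le x^{(2)}+p^{(2)}.\tag{8}$$
It implies $\|p\|\le\frac1{16}$ and $2M\|p\|^2\le\frac3{16}$, so the second constraint is inactive. With $\lambda\ge0$ the multiplier of (8),
$$p=\frac{(1,\ \lambda-1)}{2\mu+4M\lambda}.$$

If $\lambda<\frac12$, then $p^{(2)}\le-p^{(1)}/2<0$. If $\lambda\ge\frac12$, then (8) is an equality, $\|p\|\le\frac{\sqrt5}{4M}$ and $p^{(2)}\ge-\frac1{4M}$. In this case, $x^{(2)}+p^{(2)}\le\frac5{8M}$ and $x^{(2)}<\frac1M$. In both cases, $x^{(2)}$ stays at most $\frac18$.

Consequently, as long as $x^{(2)}>1/M$, the coordinate $x^{(1)}$ increases by at most twice the decrease of $x^{(2)}$, hence by at most $\frac14$ in total. Once $x^{(2)}\le1/M$, this remains true, and (8) gives $\|p\|\le1/M$. At least $M/4$ further iterations are then needed to reach $x^{(1)}>\frac12$. ∎
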